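# Family-wise error rate control for all Gaussian distributions: the exact limit of graphical model selection

Claude

*Autonomous unpublished manuscript*

**Summary.** It was recently proposed that the graphical lasso, tuned by distributionally robust optimization, controls the family-wise error rate for every Gaussian distribution. We determine what any procedure with such a guarantee can achieve. For $n$ observations of $d$ variables with $d/n\to c\in(0,\infty)$, we find the limit of the best probability of recovering a sparse graph. It is an explicit function of $c$, the edge strength, the number of edges and the level $\alpha$. For $c\le0.9$ the guarantee costs nothing. For $c=1$, recovery with probability tending to one remains possible, even with a singular sample covariance. For $c>1$, we obtain the exact power envelope for testing Gaussian conditional independence. It lies strictly between $\alpha$ and one, however strong the edge, and a single procedure attains it on all edges of a sparse graph at once.

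## 1 Introduction

For a Gaussian vector $X\in\mathbb R^d$ with covariance $\Sigma$, the non-zero off-diagonal entries of $\Omega=\Sigma^{-1}$ are the edges of the conditional dependence graph. A basic demand on an estimated graph is that its family-wise error rate (FWER), the probability of containing a false edge, be at most $\alpha$. Partial correlation tests with Holm's correction meet this demand for every $\Sigma$ (Drton & Perlman, 2007). However, they need an invertible sample covariance, and they gain nothing from sparsity.

Methods designed for $n<d$ have the opposite weakness. The graphical lasso avoids false edges under an irrepresentability condition (Ravikumar et al., 2011). Debiased tests are calibrated under sparsity and eigenvalue bounds (Ren et al., 2015; Janková & van de Geer, 2015). In both cases, error control depends on properties of the unknown matrix.

Tran et al. (2022) sought the advantages of both approaches. They tune the graphical lasso by the robust selection (RobSel) rule of Cisneros-Velarde et al. (2020), claim asymptotic FWER control for every $\Sigma$, and include simulations with $n\le d$. That claim is incorrect (Remark 1), but it raises a basic question. *If the FWER must be at most $\alpha$ for every Gaussian distribution, how well can a sparse graph be recovered, and can anything be done once $n\le d$?*

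We answer this question for every limiting ratio $d/n\to c\in(0,\infty)$. Theorem 1 gives the limit of the best probability of exact recovery. Theorem 2 shows that for $c>1$ the best probability of detecting an edge is
$$
\Phi\Big(\Phi^{-1}(\alpha)+\sqrt{\tfrac12\log\tfrac{c}{c-1}-\tfrac1{2c}}\Big).
$$
Sparsity and eigenvalue bounds enter only in the analysis of power.

The closest earlier results are impossibility bounds. Eldan (2015) compared Wishart matrices with $d$ and $d-1$ degrees of freedom to show that conditional correlations cannot be reliably estimated from fewer than $d/3$ observations. Our bound for $c>1$ sharpens his idea, and we construct a matching test. Lundborg et al. (2022) used a finite-dimensional power bound to show that Gaussian conditional independence is untestable in infinite dimension. Wasserman et al. (2013) gave lower bounds on the width of confidence intervals for partial correlations. Kong and Valiant (2018) and Lu (2026) estimate related functionals for $n<d$ without sparsity, but their guarantees assume norm or eigenvalue bounds. Asking for validity on a large model and efficiency on a small one is standard in the theory of adaptive confidence sets (e.g., Cai & Guo, 2017).

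## 2 Family-wise error rate and the probability of graph recovery

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors. Let $A_n=n^{-1}\sum_lX_lX_l^\top$, and let $R$ be the corresponding correlation matrix. Write $E(\Sigma)$ for the edge set and $\rho_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A possibly randomized procedure $\hat E$ is *valid* if
$$
\mathbb P_\Sigma\{\hat E\not\subset E(\Sigma)\}\le\alpha\qquad\text{for every positive definite }\Sigma .
$$

**Remark 1.** RobSel is not valid even as $n\to\infty$ with $d=3$. Let $\Sigma_{ij}=0.8^{|i-j|}$, so that $\Omega_{13}=0$, and let $\alpha=0.05$. The RobSel penalty $\lambda$ is the $0.95$ quantile of $\max_{ij}|(A_n-\Sigma)_{ij}|$, so $\lim\sqrt n\lambda\ge\sqrt2\,z_{0.025}>2.77$. Write $A=A_n$. With probability tending to one, the optimality conditions show that $\hat\Omega_{13}=0$ requires
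$$
(A_{12}-\lambda)(A_{23}-\lambda)/A_{22}\ge A_{13}-\lambda,
$$
whether or not the diagonal is penalized. This says that $A_{12}A_{23}/A_{22}-A_{13}\ge0.6\lambda+o_P(n^{-1/2})$. The left side is asymptotically $N(0,0.36^2/n)$, so the limiting FWER exceeds $\Phi(4.6)$. The proof in Tran et al. (2022) bounds $\mathbb P(U^*\ne0)$ by $\alpha$ for a limiting error matrix $U^*$ that is almost surely non-zero. The bias responsible here is of the kind described by Meinshausen (2008).

### 2.1 The best recovery probability of a valid procedure

Fix an integer $s\ge1$, and numbers $\kappa>1$ and $\beta\in(0,1]$. Let $\mathcal G_n$ consist of the matrices $\Sigma$ such that:

- the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;
- the graph has degree at most $s$ and at most $sd^\beta$ edges;
- $|\rho_{ij}|\ge\rho_n$ on every edge.

Put $\varepsilon_n=\sqrt{(\log d)/n}$, and assume
$$
d/n\to c\in(0,\infty),\qquad \rho_n\le1-1/\kappa,\qquad \rho_n/\varepsilon_n\to r\in(0,\infty].
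$$
The quantity of interest is
$$
\Pi_n=\sup_{\hat E\text{ valid}}\ \inf_{\Sigma\in\mathcal G_n}\mathbb P_\Sigma\{\hat E=E(\Sigma)\}.
$$

For $0\le\theta<\bar\theta:=\min(1,\sqrt c)$, define
$$
\mu(\theta)=\Big\{-\frac12\log\Big(1-\frac{\theta^2}c\Big)-\frac{\theta^2}{2c}\Big\}^{1/2},\qquad
w(\theta)=\begin{cases}(c-\theta^2)/(1-\theta)^2,&\theta\le c,\\ c/(1-c),&\theta>c.\end{cases}
$$
Extend $\mu$ to $\bar\theta$ by continuity, so that $\mu(\bar\theta)=\infty$ exactly when $c\le1$. The function $w$ is continuous and non-decreasing, and it is strictly increasing on $[0,\min(c,1))$. With $\sup\emptyset=0$, set
$$
r_0=2+\sqrt{2\beta},\qquad \theta_*=\sup\{\theta\in[0,\bar\theta):\ \beta(2+w(\theta))<r^2\}.
$$

**Theorem 1 (Graph recovery under FWER control).** *If $r<r_0$, then $\Pi_n\to0$, even without the validity constraint. Suppose $r>r_0$ and, if $c<1$, that $r^2\ne\beta(2-c)/(1-c)$. Then*
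$$
\lim_{n\to\infty}\Pi_n=\Phi\big(\mu(\theta_*)-z_\alpha\big).
$$
*Polynomial-time procedures come arbitrarily close to this limit.*

**Theorem 2 (Power envelope for conditional independence).** *Let $d/n\to c\in(0,\infty)$, and let $\Sigma_n$ be any sequence of positive definite matrices with $\rho_{12}\neq0$. Let $\pi_n$ be the supremum of the power at $\Sigma_n$ over all tests with level $\alpha$ on $\{\Sigma:\Omega_{12}=0\}$. Then*
$$
\limsup_{n\to\infty}\pi_n\le\pi(c):=\Phi\big(\mu(\bar\theta)-z_\alpha\big).
$$
*If $|\rho_{12}|/\varepsilon_n\to\infty$, then $\pi_n\to\pi(c)$.*

The formula has the following meaning. An apparent edge may be produced by a common cause that is a dense combination of the other variables. Suppose that this combination has $1-\theta$ times the variance that the sparse model predicts. It can then imitate one of $d^\beta$ edges when $r^2<\beta(2+w(\theta))$. Its only remaining trace is in the sample spectrum, with signal-to-noise ratio $\mu(\theta)$.

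The function $\mu$ also governs sphericity tests against a weak spike (Onatski et al., 2013). The constant $r_0$ is the analogue of the exact recovery threshold for Gaussian means (Butucea et al., 2018).

Sections 2.2–2.4 construct the procedure, Section 2.5 proves the impossibility bounds, and Section 2.6 completes the proofs. Throughout, $\ell=\log n$, $n$ is large, and $C$ depends only on fixed parameters. The norm $\|\cdot\|_\infty$ is the largest absolute entry, and $\|F\|_q$ is the $L^q$ norm of a random variable. We use *hypercontractivity*: a polynomial $F$ of bounded degree in Gaussian variables satisfies $\|F\|_q\le q^C\|F\|_2$ for $q\geq2$. In particular, $|F|\le\ell^C\|F\|_2$ except with probability $n^{-3}$.

### 2.2 Robust selection of a candidate graph

We first select a graph, abstaining if a small change in $R$ could change the answer. This follows the propose-test-release idea of Dwork and Lei (2009); see also Zrnic and Fithian (2024).

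**Proposition 1.** *If $r>r_0$, there is a polynomial-time rule $\mathcal S(R)$, which returns a graph or abstains, with the following properties.*

*(a) For every positive definite $\Sigma$ there is a non-random graph $E_\Sigma$ such that $\sup_\Sigma\mathbb P_\Sigma\{\mathcal S(R)\notin\{E_\Sigma,\mathrm{abstain}\}\}\to0$.*

*(b) $\inf_{\Sigma\in\mathcal G_n}\mathbb P_\Sigma\{\mathcal S(R)=E(\Sigma)\}\to1$.*

*Proof.* Call a symmetric matrix $K$ a *witness* for $R$ if it has at most $s+1$ non-zero entries per row, $\|K\|_\infty\le2\kappa^2$, and $\|KR-I\|_\infty\le\ell/\sqrt n$.

As in Cai et al. (2011), use linear programming to seek a symmetric $K$ with absolute row sums at most $2\kappa^2(s+1)$ and $\|KR-I\|_\infty\le\ell^{2/3}/\sqrt n$. Set its entries of modulus below $\ell^{5/6}/\sqrt n$ to zero. Abstain unless this produces a witness.

Otherwise, form the debiased matrix $D=2K-KRK$ of Janková and van de Geer (2015), and put $\tilde D_{ij}=|D_{ij}|/\sqrt{D_{ii}D_{jj}}$. Fix $2<t_1<t_2<r-\sqrt{2\beta}$. Abstain if some $D_{ii}<1/2$ or some $\tilde D_{ij}\in[t_1\varepsilon_n,t_2\varepsilon_n]$. In the remaining case, return the pairs $i\ne j$ with $\tilde D_{ij}>t_2\varepsilon_n$.

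(a) Let $K,K'$ be witnesses for $R,R'$, where $\|R-R'\|_\infty\le\delta:=\ell^{1/4}/\sqrt n$. The matrix
$$
\Delta:=K-K'=K(I-R'K')+K(R'-R)K'+(KR-I)K' \tag{1}
$$
has sparse rows and entries $O(\ell/\sqrt n)$. Therefore
$$
(2K'-K'RK')-(2K-KRK)=\Delta(RK-I)+(KR-I)\Delta-\Delta R\Delta
$$
has entries $O(\ell^2/n)$. It follows that
$$
\|D-D'\|_\infty=O(\delta)=o(\varepsilon_n). \tag{2}
$$
Thus $R$ and $R'$ cannot yield two different graphs.

Rescale so that $\Sigma_{ii}=1$, which does not change $R$. Write the data matrix as $Z\Sigma^{1/2}$, with $Z$ standard Gaussian. The set $\mathcal N$ of those $Z$ for which all data columns have norm at least $\sqrt n/2$ has probability at least $1-de^{-n/4}$. On $\mathcal N$,
$$
\|R(Z)-R(Z')\|_\infty\le4\|Z-Z'\|_F/\sqrt n.
$$
Hence the sets $\mathcal N\cap\{\mathcal S=E\}$, for different graphs $E$, are at mutual distance at least $\ell^{1/4}/4$.

By the Gaussian isoperimetric inequality, two sets at this distance cannot both have probability above $\eta=\Phi(-\ell^{1/4}/8)$. If one of our sets has probability above $\eta$, the others together have at most $\eta$. If none does, their total is at most $3\eta$, since otherwise they could be split into two groups of probability above $\eta$ each. This proves (a).

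(b) Let $\Lambda=\operatorname{diag}(A_n)^{1/2}$ and $K^\circ=\Lambda\Omega\Lambda$. With probability tending to one, $K^\circ R-I=\Lambda\Omega(A_n-\Sigma)\Lambda^{-1}$ has entries $O(\varepsilon_n)$. Then $K^\circ$ is a witness and is feasible for the linear program. By (1), every feasible point is within $O(\ell^{2/3}/\sqrt n)$ of $K^\circ$, so thresholding produces a witness. By (2), it suffices to study the debiased matrix of $K^\circ$, which is $\Lambda(2\Omega-\Omega A_n\Omega)\Lambda$.

For $i\neq j$, the entry $(2\Omega-\Omega A_n\Omega)_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ is $-\rho_{ij}$ plus an average of $n$ centered sub-exponential variables of variance $1+\rho_{ij}^2$. By Bernstein's inequality, with probability tending to one this average is bounded in modulus by

- $(2+o(1))\varepsilon_n$ on all non-edges, and
- $(\sqrt{2\beta}+o(1))(1+|\rho_{ij}|)\varepsilon_n$ on all edges.

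The corresponding diagonal entries are $1+O(\varepsilon_n)$, and $\Sigma_{ii}\Omega_{ii}\ge1$. Part (b) follows from the choice of $t_1,t_2$. ∎

### 2.3 Unbiased estimation of matrix polynomials

Let $Y_1,\dots,Y_N$ be independent $N(0,I-\Theta)$ vectors, where $\Theta\prec I$ and $N/n\to1$. Write $(N)_k=N(N-1)\cdots(N-k+1)$. Set $M_0=I$ and
$$
M_k=\frac1{(N)_k}\sum_{l_1,\dots,l_k\text{ distinct}}(I-Y_{l_1}Y_{l_1}^\top)\cdots(I-Y_{l_k}Y_{l_k}^\top).
$$
For a polynomial $f(x)=\sum_k f_kx^k$, the matrix $\hat f=\sum_k f_kM_k$ is unbiased for $f(\Theta)$. Related path and cycle statistics appear in Kong and Valiant (2018) and Banerjee and Ma (2018).

Write $Y_l=\Psi\xi_l$, where $\Psi=(I-\Theta)^{1/2}$ and $\xi_l$ is standard Gaussian. Let $M_k^0$ be $M_k$ computed from the $\xi_l$, and let $f^0=\sum_{k\ge1}f_kM_k^0$.

**Lemma 1.** *Fix a polynomial $f$.*

*(a) If $\|\Theta\|_F^2\le2\ell^3$ and $|x|\le C$, then $\mathcal R=\hat f-f(\Theta)-f^0$ satisfies*
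$$
\|\operatorname{tr}\mathcal R\|_2\le\ell^Cn^{-1/2},\qquad \|x^\top\mathcal Rx\|_2\le\ell^Cn^{-1/2}\big(|\Theta x|+n^{-1/2}\big).
$$

*(b) If $f_1=0$, then $\operatorname{tr}f^0$ converges in law to $N(0,\sum_{k\ge2}2kc^kf_k^2)$.*

*(c) Let $F=\sqrt n\,(a\,e_1^\top M_1^0e_1+b\,e_2^\top f^0e_2)$ and $\sigma^2=2+2\sum_{k\ge1}c^{k-1}f_k^2$. Uniformly over $|a|,|b|\le1$, we have $\operatorname{Var}F\le\sigma^2+o(1)$ and, for fixed $t>0$,*
$$
\mathbb P\{|F|>t\sqrt\ell\}\le n^{-t^2/(2\sigma^2)+o(1)}.
$$

*Proof.* Put $B_l=I-\xi_l\xi_l^\top$. These matrices are independent and centered, and their covariance operator has norm $2$. Products over different sets of indices are orthogonal. So for fixed $m$ and any tensor $\mathcal T$,
$$
\Big\|\frac1{(N)_m}\sum_{\text{distinct}}\langle\mathcal T,B_{l_1}\otimes\cdots\otimes B_{l_m}\rangle\Big\|_2\le Cn^{-m/2}\|\mathcal T\|_F. \tag{3}
$$

(a) Substitute $I-Y_lY_l^\top=\Theta+\Psi B_l\Psi$ and $\Psi=I+(\Psi-I)$, and expand. Then $M_k-\Theta^k-M_k^0$ is a sum of boundedly many averages of products
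$$
\Xi_0B_{l_1}\Xi_1\cdots B_{l_m}\Xi_m,\qquad m\ge1.
$$
Each $\Xi_i$ is either $I$ or a non-empty product of copies of $\Theta$ and $\Psi-I$, and at least one is of the second kind. Since $|\sqrt{1-y}-1|\le|y|$, factors of the second kind satisfy $\|\Xi_i\|_F\le\ell^C$ and $|\Xi_ix|\le\ell^C|\Theta x|$.

For the trace, $\|\mathcal T\|_F=\|\Xi_m\Xi_0\|_F\prod_{0<i<m}\|\Xi_i\|_F$. For the quadratic form, $\|\mathcal T\|_F=|\Xi_0x||\Xi_mx|\prod_{0<i<m}\|\Xi_i\|_F$. Since $\|I\|_F=\sqrt d$, (3) gives (a).

(b), (c) The variables $\operatorname{tr}M_k^0$ and $e_j^\top M_k^0e_j$ are multiple Wiener integrals of order $2k$ with respect to the array $(\xi_{lj})$. Their kernel is $(-1)^k/(N)_k$ times the indicator of the tuples
$$
(l_1,j_0),(l_1,j_1),(l_2,j_1),(l_2,j_2),\dots,(l_k,j_{k-1}),(l_k,j_k)
$$
with distinct $l_i$. Here $j_0=j_k$ is free for the trace and equals $j$ for the quadratic form. Multiply the second kernel by $\sqrt n$, so that both have norm $O(1)$.

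We first compute variances. Tuples with further coincidences among the column indices form a fraction $O(1/d)$ and are negligible. For $k\ge2$, the remaining tuples give products of independent Gaussians around cycles. Each cycle occurs $2k$ times in the trace and twice in the quadratic form. Consequently,
$$
\operatorname{Var}(\operatorname{tr}M_k^0)\to2kc^k,\qquad n\operatorname{Var}(e_j^\top M_k^0e_j)\to2c^{k-1}.
$$
The second limit is immediate for $k=1$. Different orders are orthogonal, and $e_1^\top M_1^0e_1$ is independent of $e_2^\top M_1^0e_2$. This gives the stated variances.

Next, split the $2k$ positions into two non-empty groups, and view the kernel as a matrix. Its entries have one sign, so dropping the distinctness of the $l_i$ can only increase its operator norm. The matrix then becomes a tensor product over the free indices, each of which occurs in two positions. An index contributes norm $1$ if its positions lie in different groups, and $\sqrt N$ or $\sqrt d$ otherwise. The free indices connect all positions, so at least one is split. The normalized kernel therefore has operator norm $O(n^{-1/2})$ for every such splitting, and so does its symmetrization. Hence every non-scalar contraction of two of these kernels has norm $O(n^{-1/2})$.

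Let $F$ be the variable in (b) or (c), and let $\Gamma=\langle DF,-DL^{-1}F\rangle$ in the notation of Malliavin calculus. We use three standard facts (Nourdin & Peccati, 2012, Chapters 2 and 5):

- $\mathbb E[F\phi(F)]=\mathbb E[\phi'(F)\Gamma]$ for polynomials $\phi$.
- By the product formula, $\Gamma-\operatorname{Var}F$ is a fixed linear combination of multiple integrals of the non-scalar contractions.
- If $\Gamma$ converges in $L^1$ to a constant, then $F$ is asymptotically normal with that variance.

Thus $\|\Gamma-\operatorname{Var}F\|_2=O(n^{-1/2})$, which proves (b).

For (c), let $q\le\ell^2$ be even. The first fact, Hölder's inequality and hypercontractivity give
$$
\mathbb EF^q\le(q-1)\operatorname{Var}(F)\,\mathbb EF^{q-2}+\ell^Cn^{-1/2}(1+\mathbb EF^q).
$$
For any fixed $\sigma_1>\sigma$, induction yields $\mathbb EF^q\le(q-1)!!\,\sigma_1^q\le\sqrt2\,(q\sigma_1^2/e)^{q/2}$. Apply Markov's inequality with the largest even $q\le t^2\ell/\sigma_1^2$. ∎

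### 2.4 Certification of the candidate graph

By Proposition 1(a), it is enough to test a non-random graph $E$. The null hypothesis is that $E$ contains a false edge, with $\Sigma$ otherwise arbitrary. As in an intersection-union test (Berger, 1982), no multiplicity correction is needed.

Fix $\theta\in(0,\bar\theta)$ and an even integer $J\ge2$. Put $\gamma=\min(\theta/c,1)$, and define
$$
f(x)=\sum_{k=2}^J\frac{(\theta x/c)^k}{2k},\qquad
g(x)=1+x+\frac{x^2}{1-\theta}\,\frac{\sum_{k=0}^J(\gamma x)^k}{\sum_{k=0}^J(\gamma\theta)^k}.
$$
Since $J$ is even, $f'(x)$ has the sign of $x$. So $f\ge0$ on $\mathbb R$, and $f$ increases on $[0,\infty)$. Also,
$$
1+x\le\frac1{1-x}\le g(x)\qquad\text{for all }x\le\theta. \tag{4}
$$
Indeed, $1/(1-x)=1+x+x^2/(1-x)$. Because $J+1$ is odd, the ratio of sums in $g$ is at least $(1-\gamma\theta)/(1-\gamma x)$. Because $\gamma\le1$, this is at least $(1-\theta)/(1-x)$.

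Summing the series shows that, as $J\to\infty$,
$$
\mu_J^2:=\sum_{k\geq2}2kc^kf_k^2=f(\theta)\to\mu(\theta)^2,\qquad w_J:=\sum_{k\ge2}c^{k-1}g_k^2\to w(\theta). \tag{5}
$$

**Algorithm 1** (Certificate for a graph $E$ of degree at most $s$).

1. Use the first $\lceil n/\ell\rceil$ observations. For each $i$, invert the sample covariance of $i$ and its neighbors in $E$, and keep row $i$, padded with zeros. Symmetrize the resulting matrix and call it $K$. Fail unless its eigenvalues lie in $[1/(2\kappa),2\kappa]$.
2. Multiply the other $N$ observations by $K^{1/2}$ to obtain $Y_1,\dots,Y_N$. Put $a_i=K^{1/2}e_i/\sqrt{K_{ii}}$ and $b_i=K^{-1/2}e_i$.
3. Let $\bar E$ be $E$ together with the diagonal. Let $\mathcal P$ be the Frobenius-orthogonal projection onto
$$\mathcal L=\{K^{-1/2}AK^{-1/2}:A\text{ symmetric and supported on }\bar E\}.$$
Let $Q$ be the average of $\langle\mathcal P(I-Y_lY_l^\top),I-Y_{l'}Y_{l'}^\top\rangle$ over $l\ne l'$.
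4. Certify $E$ if all of the following hold.
   - (i) $\operatorname{tr}M_2\le\ell^3$ and $\max_ib_i^\top M_2b_i\le n^{-1/3}$.
   - (ii) $T:=\operatorname{tr}\hat f-f_2Q\le\mu_J^2-z_\alpha\mu_J$.
   - (iii) For each $\{i,j\}\in E$, one of the two choices $(u,v)=\frac12(a_i\pm a_j,\ a_i\mp a_j)$ gives
   $$W:=u^\top(I+M_1)u-v^\top\hat g\,v\ge\ell^{1/4}/\sqrt n.$$

The term $Q$ removes the contribution to $T$ of the estimation error in $K$.

**Proposition 2.** *(a) Uniformly over $E$ and all positive definite $\Sigma$ with $E\not\subset E(\Sigma)$, the probability of certifying $E$ is at most $\alpha+o(1)$.*

*(b) If $\beta(2+w_J)<r^2$, then, uniformly over $\Sigma\in\mathcal G_n$, the probability of certifying $E(\Sigma)$ tends to $\Phi(\mu_J-z_\alpha)$.*

*Proof.* Condition on a matrix $K$ that passes step 1. Section 2.3 applies with $\Theta=I-K^{1/2}\Sigma K^{1/2}$. The vectors $u,v$ in (iii) are orthogonal, and
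$$
u^\top(I-\Theta)^{-1}u-v^\top(I-\Theta)^{-1}v=\pm\,\Omega_{ij}/\sqrt{K_{ii}K_{jj}}. \tag{6}
$$

Call $\Theta$ *regular* if $\|\Theta\|_F^2\le2\ell^3$ and $\max_i|\Theta b_i|^2\le2n^{-1/3}$. Since $a_i=\sum_jK_{ij}b_j/\sqrt{K_{ii}}$ and $K$ is sparse, regularity gives $|\Theta u|,|\Theta v|=O(n^{-1/6})$.

The variable $Q-\|\mathcal P\Theta\|_F^2$ has a part linear in the $B_l$ and a bilinear part. Their tensor norms are at most $2\|\Psi\|_{\rm op}^2\|\Theta\|_F$ and $\|\Psi\|_{\rm op}^4\sqrt{\dim\mathcal L}$, and $\dim\mathcal L=O(n)$. For regular $\Theta$, (3) and Lemma 1(a) therefore give
$$
T=\tau(\Theta)+\operatorname{tr}f^0+o_P(1),\qquad
\tau(\Theta):=f_2\|\Theta-\mathcal P\Theta\|_F^2+\operatorname{tr}\{f(\Theta)-f_2\Theta^2\}. \tag{7}
$$

(a) There are three cases.

*Case 1: $\Theta$ is not regular.* Suppose first that $\|\Theta\|_F^2>2\ell^3$. The mean of $\operatorname{tr}M_2$ is $\|\Theta\|_F^2$. By (3), its variance is at most
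$$
C\big\{\|\Theta(I-\Theta)\|_F^2/n+\|I-\Theta\|_F^4/n^2\big\}\le C(1+\|\Theta\|_F^4/n).
$$
So (i) holds with probability at most $C(\ell^{-6}+n^{-1})$. If instead $\|\Theta\|_F^2\le2\ell^3$, then some $b_i^\top M_2b_i$ has mean above $2n^{-1/3}$. Its standard deviation is at most $\ell^Cn^{-1/2}$ by Lemma 1, so (i) again holds with probability $o(1)$.

*Case 2: $\Theta$ is regular and $\lambda_{\max}(\Theta)\le\theta$.* Fix a false edge $\{i,j\}\in E$. By (4) and (6), both versions of $W$ have mean at most zero. Their standard deviations are $O(n^{-1/2})$ by Lemma 1. So (iii) holds with probability $o(1)$.

*Case 3: $\Theta$ is regular and $\lambda_{\max}(\Theta)>\theta$.* Let $\Theta_1$ be the part of the spectral decomposition of $\Theta$ with eigenvalues of modulus above $n^{-1/12}$. Then $|b_i^\top\Theta_1b_j|\le n^{1/12}|\Theta b_i||\Theta b_j|$. Since $\|K^{-1/2}AK^{-1/2}\|_F\ge\|A\|_F/(2\kappa)$,
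$$
\|\mathcal P\Theta_1\|_F^2\le4\kappa^2\sum_{(i,j)\in\bar E}(b_i^\top\Theta_1b_j)^2\le Cn^{1/6-1/3}\sum_i|\Theta b_i|^2\le C\ell^3n^{-1/6}.
$$
Hence
$$
\|\Theta-\mathcal P\Theta\|_F^2\ge2\langle\Theta-\mathcal P\Theta,\Theta_1\rangle-\|\Theta_1\|_F^2
=\|\Theta_1\|_F^2-2\langle\Theta,\mathcal P\Theta_1\rangle\ge\|\Theta_1\|_F^2-o(1).
$$
The remaining eigenvalues contribute $O(n^{-1/12}\ell^3)$ to the second term of $\tau(\Theta)$. Thus
$$
\tau(\Theta)\ge\operatorname{tr}f(\Theta_1)-o(1)\ge f(\theta)-o(1)=\mu_J^2-o(1).
$$
By (7) and Lemma 1(b), condition (ii) holds with probability at most $\alpha+o(1)$.

All these bounds are uniform in $E$, $K$ and $\Sigma$, which proves (a).

(b) For $E=E(\Sigma)$, the population version of step 1 returns $\Omega$. With probability tending to one, $\|K-\Omega\|_\infty\le C\ell/\sqrt n$. By sparsity, step 1 then succeeds and $\|\Theta\|_{\rm op}\le C\ell/\sqrt n$. In particular, $\|\Theta\|_F^2\le C\ell^2$ and $\Theta$ is regular. Lemma 1 and hypercontractivity show that (i) holds with probability tending to one.

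The matrix
$$
\Theta+\Theta^2(I-\Theta)^{-1}=K^{-1/2}(\Omega-K)K^{-1/2}
$$
lies in $\mathcal L$. Hence $\|\Theta-\mathcal P\Theta\|_F=O(\ell^2/\sqrt n)$ and $\tau(\Theta)=o(1)$. By (7), the probability of (ii) tends to $\Phi(\mu_J-z_\alpha)$.

For (iii), choose the sign that makes (6) positive. Then
$$
\mathbb EW=(1+o(1))|\rho_{ij}|+O(\ell^2/n),\qquad |u|^2,|v|^2\le\tfrac12(1+|\rho_{ij}|+o(1)).
$$
Choose $t$ with $\sqrt{\beta(2+w_J)}<t<r$. By rotation invariance, Lemma 1(c) applies to $u^\top M_1^0u-v^\top g^0v$, with $\sigma^2=2(2+w_J)$. The remainder in Lemma 1(a) is negligible by hypercontractivity. Thus
$$
|W-\mathbb EW|\le(t+o(1))(1+|\rho_{ij}|)\varepsilon_n
$$
except with probability $n^{-t^2/(2+w_J)+o(1)}+O(n^{-3})=o(d^{-\beta})$. A union bound over the edges shows that (iii) holds with probability tending to one. ∎

### 2.5 Least favorable distributions

Let $Z$ be an $n\times p$ matrix with $p/n\to c$, standard Gaussian under $\mathbb P_0$. Put $G=ZZ^\top/n$. Suppose that either $0<\theta<\min(c,1)$ or $\theta=1<c$. Set
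$$
t=\frac{(1-\theta)(c-\theta)}\theta,\qquad H=G(G+tI)^{-1},\qquad
L_n\propto\det(G+tI)^{-1/2}\exp\Big(\frac{\theta\operatorname{tr}G}{2c}\Big),
$$
with $L_n$ normalized so that $\mathbb E_0L_n=1$.

For $t>0$, these quantities arise from a Gaussian mixture. Put $\varsigma=1-\theta/(cn)$, and draw $\zeta\in\mathbb R^p$ from the density proportional to
$$
(\varsigma+|\zeta|^2)^{-n/2}\exp(-nt|\zeta|^2/2).
$$
Given $\zeta$, let the rows of $Z$ be independent centered Gaussians with precision matrix $\varsigma I+\zeta\zeta^\top$. The first factor of the prior cancels the determinant in the likelihood. So the joint density of $(\zeta,Z)$, relative to Lebesgue measure times $\mathbb P_0$, is proportional to
$$
\exp\{\theta\operatorname{tr}G/(2c)-\zeta^\top(Z^\top Z+ntI)\zeta/2\}.
$$
It follows that $Z$ has likelihood ratio $L_n$, and that $Z\zeta$ given $Z$ is $N(0,H)$.

Now adjoin two columns $(U+V)/\sqrt2$ and $(U-V)/\sqrt2$, where
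$$
U=\sigma\eta_1+bZ\zeta,\qquad V=\sigma\eta_2, \tag{8}
$$
and $\eta_1,\eta_2$ are independent standard Gaussian vectors. For each $\zeta$, the rows are independent draws from a non-singular Gaussian law. Under that law the two new variables are conditionally independent given the rest, so they are not joined by an edge. Under the mixture, given $Z$, the vectors $U$ and $V$ are independent centered Gaussians with covariances $\sigma^2I+b^2H$ and $\sigma^2I$.

**Lemma 2.** *(a) The sequence $L_n$ is bounded in $L^2(\mathbb P_0)$. If tests $\phi_n$, which may also use other data, satisfy $\mathbb E_0[L_n\phi_n]\le\alpha+o(1)$, then $\limsup\mathbb E_0\phi_n\le\Phi(\mu(\theta)-z_\alpha)$.*

*(b) If $t>0$, then $n^{-1}\operatorname{tr}H\to\theta$ and $n^{-1}\|H-\theta I\|_F^2\to\theta^2/w(\theta)$ in $\mathbb P_0$-probability.*

*Proof.* (a) By Jensen's inequality, $L_n\le\exp(\log L_n-\mathbb E_0\log L_n)$. By Cauchy–Schwarz, it suffices to bound the fourth exponential moments of the centered trace and determinant terms separately.

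For the trace, use $n\operatorname{tr}G\sim\chi^2_{np}$. If $t>0$, then $\log\det(G+tI)$ is $t^{-1/2}$-Lipschitz in $Z$, and Gaussian concentration applies. If $t=0$, then $\det(nG)$ is a product of $n$ independent $\chi_k^2$ variables with $k>p-n$. Each contributes a factor of at most $k^2\,\mathbb E(\chi^2_k)^{-2}=1+O(1/n)$. This proves $L^2$ boundedness.

We next use the central limit theorem for real Wishart matrices (Bai & Silverstein, 2004; Lytova & Pastur, 2009). Let $h$ be analytic near $[(1-\sqrt c)^2,(1+\sqrt c)^2]$, and write $h(1+c+2\sqrt c\cos\varphi)=\sum_{k\ge0}h_k\cos k\varphi$. Then the sum of $h$ over the non-zero eigenvalues of $G$, after non-random centering, converges in law to $N(0,\frac12\sum_k kh_k^2)$.

Take $h(x)=-\frac12\log(x+t)+\theta x/(2c)$ and $y=\theta/\sqrt c$. Since
$$
1+c+2\sqrt c\cos\varphi+t=(c/\theta)\,|1+ye^{i\varphi}|^2,
$$
we find $h_1=0$ and $h_k=(-y)^k/k$ for $k\ge2$. The limiting variance is $\mu^2$, where $\mu=\mu(\theta)$. Uniform integrability and $\mathbb E_0L_n=1$ determine the centering, so $\log L_n$ converges in law to $N(-\mu^2/2,\mu^2)$.

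Finally, for every $a>0$,
$$
\mathbb E_0\phi_n\le a\alpha+\mathbb E_0(1-aL_n)_++o(1).
$$
With $a=\exp(\mu z_\alpha-\mu^2/2)$, the right side tends to $\Phi(\mu-z_\alpha)$.

(b) By the Marchenko–Pastur law, $n^{-1}\operatorname{tr}(G+tI)^{-1}$ tends to the positive root $\nu(t)$ of $1/\nu=t+c/(1+\nu)$. Likewise, $n^{-1}\operatorname{tr}(G+tI)^{-2}\to-\nu'(t)$. At our value of $t$,
$$
\nu=\frac\theta{c-\theta},\qquad t\nu=1-\theta,\qquad-\nu'=\frac{\nu^2}{1-\theta^2/c}.
$$
Both limits follow from $H=I-t(G+tI)^{-1}$. ∎

A *matching model* will mean unit-variance variables among which $m$ disjoint pairs have correlation $\rho_n$, all other correlations being zero. If $m=\lfloor d^{\beta'}\rfloor$ with $0<\beta'<\beta$, then the model belongs to $\mathcal G_n$ and $m=o(d)$.

**Proposition 3.** *If $0<\theta<\min(c,1)$ and $r^2<\beta(2+w(\theta))$, then $\limsup\Pi_n\le\Phi(\mu(\theta)-z_\alpha)$.*

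*Proof.* Write $w=w(\theta)$ and $\rho=\rho_n$, and choose $r^2/(2+w)<\beta''<\beta'<\beta$. Let $\mathbb P_0$ be a matching model with edge set $E_0$ of size $m=\lfloor d^{\beta'}\rfloor$. Let $Z$ consist of its $p=d-2m$ unmatched columns.

Form a mixture as follows. Generate $(\zeta,Z)$ as above, choose one edge of $E_0$ uniformly, and generate its two columns by (8), with
$$
x=\frac{2\rho}{2+w},\qquad\sigma^2=1-\rho+x,\qquad b^2=\frac{wx}\theta.
$$
Leave the other pairs unchanged. Every component of the mixture lacks an edge of $E_0$. So a valid procedure returns $E_0$ with mixture probability at most $\alpha$.

The likelihood ratio of the mixture is $L_n\bar\Lambda$, where $\bar\Lambda=m^{-1}\sum_{e\in E_0}\Lambda_e$. Here $\Lambda_e$ compares two Gaussian laws for the $(U,V)$ coordinates of edge $e$, given $Z$. Under $\mathbb P_0$, the covariances are $(1+\rho)I$ and $(1-\rho)I$. Under the modified law, they are
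$$
(1+\rho-x)I+\frac{wx}\theta(H-\theta I)\qquad\text{and}\qquad(1-\rho+x)I.
$$
After standardization, the two laws are $N(0,I)$ and $N(0,I+\Delta)$ on $\mathbb R^{2n}$, with $\|\Delta\|_{\rm op}=O(\rho)$. Lemma 2(b) gives
$$
\|\Delta\|_F^2=(1+o_P(1))\,nx^2(2+w)=\Big(\frac{4r^2}{2+w}+o_P(1)\Big)\log d.
$$
Under the modified law, $\log\Lambda_e$ has conditional mean $(\frac14+o(1))\|\Delta\|_F^2$ and conditional variance $\frac12\|\Delta\|_F^2$. Hence the conditional probability $q_n(Z)$, under that law, of $\{\Lambda_e>d^{\beta''}\}$ tends to zero in $\mathbb P_0$-probability.

Under $\mathbb P_0$, given $Z$, the $\Lambda_e$ are independent with mean one. Truncating them at $d^{\beta''}$ gives
$$
\mathbb E_0\big(|\bar\Lambda-1|\,\big|\,Z\big)\le2q_n(Z)+(d^{\beta''}/m)^{1/2}=o_P(1).
$$
The left side is at most $2$, and $L_n$ is bounded in $L^2$. So $\mathbb E_0|L_n\bar\Lambda-L_n|\to0$. Apply Lemma 2(a) to $\phi_n=\mathbf 1\{\hat E=E_0\}$. ∎

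### 2.6 Proofs of the theorems

*The upper bound in Theorem 2.* Only $c>1$ needs proof. Using $\Sigma_n$, subtract from the first two variables their regressions on the others, standardize the residuals, and whiten the other variables. Change one sign if necessary. This invertible linear map preserves the null hypothesis. We may therefore assume that
$$
\Sigma_n=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\oplus I_{d-2},\qquad\rho=|\rho_{12}|. \tag{9}
$$

Use (8) with $p=d-2$, $\theta=1$, $\sigma^2=1-\rho$ and $b^2=2\rho$, but with an arbitrary $t'>0$ in place of $t$. A level-$\alpha$ test $\phi_n$ has expectation at most $\alpha$ under each such mixture.

Let $t'\downarrow0$ with $n$ fixed. Since $p>n$, we have $H\to I$, so the conditional law of $(U,V)$ tends to its law under (9). The normalizing constants converge by monotone convergence. The likelihood ratio of the mixture with respect to (9) thus tends pointwise to $L_n$ with $t=0$. Fatou's lemma gives $\mathbb E_0[L_n\phi_n]\le\alpha$, and Lemma 2(a) applies.

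*Theorem 1 for $r<r_0$.* Choose $0<\beta'<\beta$ with $r<2+\sqrt{2\beta'}$. Put the uniform prior on matching models with $\lfloor d^{\beta'}\rfloor$ edges. The Bayes probability of recovery is at most the probability that the true matching maximizes the likelihood. With $A=A_n$, the log-likelihood is an increasing affine function of the sum, over the edges, of
$$
A_{ij}-\rho_n(A_{ii}+A_{jj}-2)/2=A_{ij}+O_P(\varepsilon_n^2).
$$
The error term is uniform over pairs.

The true edges are independent. By Cramér's moderate deviation theorem, the smallest of their values $A_{ij}$ is at most $(r-\sqrt{2\beta'}+o_P(1))\varepsilon_n$.

Among unmatched variables, the $R_{ij}$ are pairwise independent, and each is distributed as a coordinate of a uniform unit vector in $\mathbb R^n$. Each exceeds $y\varepsilon_n$ with probability $d^{-y^2/2+o(1)}$. By Chebyshev's inequality, the largest $A_{ij}$ among these pairs is at least $(2-o_P(1))\varepsilon_n$. With probability tending to one, exchanging the weakest true edge for this pair increases the likelihood. So $\Pi_n\to0$.

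*Attainment in Theorem 1.* Let $r>r_0$. If $\theta_*=0$, report the graph $\mathcal S(R)$, when there is one, with probability $\alpha$. Report the empty graph otherwise. This procedure is valid and succeeds with probability at least $\alpha-o(1)$.

If $\theta_*>0$, fix $0<\theta<\theta_*$ and $\alpha'<\alpha$. By (5), we can take $J$ large enough that $\beta(2+w_J)<r^2$. Report $\mathcal S(R)$ if it is a graph of degree at most $s$ and Algorithm 1 certifies it at level $\alpha'$. Report the empty graph otherwise.

By Proposition 1(a), outside an event of uniformly vanishing probability, a false edge is reported only if $E_\Sigma\not\subset E(\Sigma)$ and $E_\Sigma$ is certified. By Proposition 2(a), the FWER is at most $\alpha'+o(1)$, uniformly in $\Sigma$. No independence between selection and certification is needed. The procedure is therefore valid for all large $n$, and for fixed $J$ it runs in polynomial time.

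By Propositions 1(b) and 2(b), it recovers each graph in $\mathcal G_n$ with probability at least $\Phi(\mu_J-z_{\alpha'})-o(1)$. Let $J\to\infty$, $\alpha'\uparrow\alpha$ and $\theta\uparrow\theta_*$.

*The upper bound in Theorem 1.* If $\theta_*<\min(c,1)$, apply Proposition 3 and let $\theta\downarrow\theta_*$. Otherwise $\theta_*=\bar\theta$. Indeed, for $c<1$ the function $w$ is constant on $[c,\bar\theta)$, and the boundary value of $r$ was excluded. For $c\le1$, the claimed bound is then one. For $c>1$, note that $\mathcal G_n$ contains a model with the edge $\{1,2\}$. If $\hat E$ is valid, then $\mathbf 1\{\{1,2\}\in\hat E\}$ is a level-$\alpha$ test, so the upper bound in Theorem 2 applies.

*Attainment in Theorem 2.* Reduce to (9). Add independent standard Gaussian noise to each of the first two variables, and divide them by $\sqrt2$. This preserves the null hypothesis and replaces $\rho$ by $\rho/2\le1/2$. Apply Theorem 1 with $s=1$, $\kappa=2$, $\beta=1$ and $r=\infty$, and reject when $\{1,2\}$ is reported. ∎

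## 3 Numerical values and comparison with Holm's method

The numbers in this section are evaluations of the limits above, with $\alpha=0.05$.

**More observations than variables.** For $c<1$, valid recovery with probability tending to one has the threshold
$$
r=\max\Big\{2+\sqrt{2\beta},\ \sqrt{\beta(2-c)/(1-c)}\Big\}.
$$
The first term is the threshold when the model is known to lie in $\mathcal G_n$. It is the larger term, for every $\beta$, when $c<1-(5+4\sqrt2)^{-1}\approx0.906$. In that range, validity for all Gaussian distributions is free.

Holm's method uses sample partial correlations, whose null variance is about $1/(n-d)$. It fails to recover even a one-edge graph when $r<2/\sqrt{1-c}$. At $c=0.9$ it needs $r\ge6.32$, whereas $r\geq3.42$ suffices for a valid procedure.

**As many observations as variables.** At $c=1$, $\Pi_n\to1$ as soon as $\rho_n/\varepsilon_n\to\infty$, however slowly. This includes sequences with $n<d$. The limit increases slowly with $r$: for $\beta=1$ and $r=10$ it is about $0.28$.

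**Fewer observations than variables.** The envelope of Theorem 2 takes the following values.

| $c=\lim d/n$ | 1 | 1.01 | 1.1 | 1.5 | 2 | 5 |
|---|---|---|---|---|---|---|
| $\pi(c)$ | 1 | 0.38 | 0.22 | 0.12 | 0.091 | 0.062 |

The upper bound in Theorem 2 is uniform in $\Sigma$. So $\pi(c)$ also bounds the limiting expected true positive rate of every valid procedure on every graph. The ratio $d/n=2$ is the largest in the simulations of Tran et al. (2022). At that ratio, a method that asymptotically finds a tenth of the edges of some model must have FWER above $0.05$ at another.

## 4 Discussion

We have determined how much graph recovery is compatible with FWER control over all Gaussian distributions, when dimension and sample size are comparable. Up to $d/n\approx0.9$, nothing is lost relative to knowing that the model is sparse. Reliable recovery remains possible when $n=d-o(d)$. Once $d/n$ stays above one, no tuning of the graphical lasso, and no other method, can be both valid and consistent. In that regime a restriction on $\Sigma$ is necessary for useful error control, and $\pi(c)$ is the power that remains without one.

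The two boundary values of $r$ in Theorem 1 are not covered, and neither are graphs of growing degree. Our procedure uses the parameters of $\mathcal G_n$ to obtain its power, although misspecifying them does not affect its validity for large $n$. It was built to attain the limit, and we make no claim about its performance at small sample sizes.
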